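# Graph Convolution Network based Recommender Systems with Trainable Embeddings: Width-Free Learning Guarantee and Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders built on Graph Convolution Networks (GCNs) learn an input embedding for every user and item. The generalization bound of Deng, Lian, Wu and Chen (2022) holds these embeddings fixed, shares the weights across layers, and grows at least linearly with the width. We remove all three restrictions, in both inductive and transductive learning. With $m$ samples and output embeddings of norm at most $R$, the generalization gap is $O(R^2\sqrt{N_\tau/m})$ at every width, with no logarithmic factor. The effective number of nodes $N_\tau$ is read off a resolvent of the interaction graph, and it decreases with depth even without a spectral gap. A ReLU construction shows that the bound is attained, up to an absolute constant, for every depth and every choice of weight norms. It follows that element-wise products can halt the benefit of depth, and that removing the activation can reduce the gap by a factor exponential in the depth.

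## 1 Introduction

Graph-based collaborative filtering assigns a trainable vector to each user and item, propagates these vectors over the interaction graph, and scores pairs by inner products. Nearly all parameters lie in the embedding table. A learning guarantee should therefore cover that table, and should say how much propagation restricts its capacity.

**GCN-based Recommendation.** NGCF [2] combines aggregation with weight matrices, an activation and an element-wise product. LightGCN [3] keeps only the aggregation. The work closest to ours is Deng et al. [1]. For NGCF-type networks of width $d$ and depth $L$, the leading term of their Theorem 1 is

$$\frac{24C_\ell}{\sqrt m}\,\mathcal C^{2L}(B_u+B_i)^2\,d\,\sqrt{2\log\big(8mM(\gamma+1)\sqrt{dB_1B_2b}\big)}.\tag{1}$$

Here $B_u,B_i$ bound the input norms, $M$ is exponential in $L$ when $\mathcal C\ge1$, and the other symbols are defined in Section 3. Their proof covers two shared weight matrices with the inputs held fixed, so it does not apply to trained embeddings.

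**Generalization Analysis for GNNs.** Norm-based bounds are known for graph-level tasks [4, 5, 6] and node-level tasks [7]. Recent refinements use the Fourier domain [8] or the number of aggregation edges [9]. For link prediction, [10] gives covering bounds, and [11] separates a Rademacher term from the effect of missing edges. To our knowledge, none of these shows that non-linear propagation reduces the capacity of a trainable table.

Without propagation, the max-norm bound of Srebro and Shraibman [12] gives the rate $\sqrt{N/m}$ for $N$ users and items; see also [13]. Koltchinskii and Rangel [14] estimate low-rank kernels that are assumed to be smooth on a graph. Over-smoothing results [15, 16] obtain smoothness from the network, using a spectral gap.

**Contributions and paper structure.**

1) In Section 3 we replace the factor $d\sqrt{\log(\cdot)}$ of (1) by $\sqrt{\min\{N_\tau,N\}}$, for a larger class with trainable inputs, unshared weights and arbitrary width. This also refines the rate of [12].

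2) In Section 4 we prove a matching lower bound for every depth and all weight norms, including the strength of the element-wise product.

3) We exhibit a graph on which the gaps of ReLU networks and linear networks differ by a factor exponential in $L$. Bound (1) assigns the two the same value.

Section 5 concludes, and the appendix contains the proofs. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 2 Preliminary

### 2.1 Problem Formulation

Let $\mathcal V=\mathcal U\cup\mathcal I$ be the set of users and items, and let $N=|\mathcal V|$. An example $(z,z',y)$ consists of two user-item pairs $z=(u,i)$, $z'=(u',i')$ and a label $y\in\{\pm1\}$ saying which is preferred. A model has scores $f(u,i)=\langle e_u,e_i\rangle$ and incurs the loss $\ell(y(f(z)-f(z')))$. We write $\hat{\mathcal L}_m(f)$ for its average loss on $m$ training examples.

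**Inductive Learning.** The training examples are i.i.d. from a distribution $\mathcal D$, and $\mathcal L(f)$ is the expected loss under $\mathcal D$.

**Transductive Learning.** A fixed list $S$ of $m+m'$ examples is split uniformly at random into $m$ training and $m'$ test examples. The average test loss is $\mathcal L_{\rm te}(f)$. In this setting $\mathcal D$ denotes the uniform distribution on $S$.

In both settings, $\nu$ is the law of the node obtained by drawing an example from $\mathcal D$ and choosing one of $u,i,u',i'$ uniformly.

### 2.2 GCN-based Recommendation

Fix a nonzero graph filter $\tilde A=(\tilde a_{vw})$. We study the model of [1]:

$$h^0_v=x_v,\qquad h_v^{l+1}=\phi\Big(W_1^lh_v^l+\sum_w\tilde a_{vw}\big(W_1^lh_w^l+W_2^l(h_w^l\odot h_v^l)\big)\Big),\qquad e_v=h_v^L.\tag{2}$$

## 3 Generalization for GCN-based Recommender Systems

Section 3.1 shows that the outputs of (2) are smooth on the graph and bounds the complexity of smooth embeddings. Section 3.2 derives the guarantee.

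**Assumptions.** As in [1], we assume the following.

- The loss $\ell:\mathbb R\to[-B,B]$ is $C_\ell$-Lipschitz.
- The activation $\phi$ acts coordinatewise, is $C_\phi$-Lipschitz, and has $\phi(0)=0$.
- The parameters satisfy $\|W_1^l\|_2\le B_1$, $\|W_2^l\|_2\le B_2$ and $\|x_v\|\le B_x=\max\{B_u,B_i\}$, where $B_1>0$ and $B_2\ge0$.
- If $B_2>0$, then $\|h_v^l\|_\infty\le b$ for $0\le l\le L$.

We also assume that $\tilde A$ is nonnegative and that $\pi_v\tilde a_{vw}=\pi_w\tilde a_{wv}$ for some positive probability vector $\pi$. All three filters discussed in [1] qualify. With adjacency matrix $A$ and degree matrix $D$, take $\pi$ uniform for $A$ and $D^{-1/2}AD^{-1/2}$, and proportional to the degrees for $D^{-1}A$.

The class $\mathcal F$ contains all models satisfying these conditions, over **all widths, inputs and layer-wise weights**. Put

$$\gamma=\|\tilde A\|_\infty,\qquad P=\tilde A/\gamma,\qquad \mathcal C=C_\phi[B_1+\gamma(B_1+bB_2)],\qquad R=\mathcal C^LB_x.$$

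Thus $R^2$ is at most the prefactor $\mathcal C^{2L}(B_u+B_i)^2$ in (1).

### 3.1 Effective Number of Nodes for GCN-based Recommender Systems

The matrix $P$ is self-adjoint with respect to $\pi$, with eigenvalues $\lambda_1,\dots,\lambda_N\in[-1,1]$. Let $\lambda$ be the largest modulus of an eigenvalue in $(-1,1)$, or $0$ if there is none. Define

$$\beta=\frac{C_\phi\gamma(B_1+bB_2)}{\mathcal C},\qquad \eta=\frac{C_\phi\gamma bB_2}{\mathcal C},\qquad q=1+\eta-\beta(1-\lambda),\qquad \tau=\beta\sum_{j=1}^Lq^{-2j}.$$

The *effective number of nodes* is

$$N_\tau=\sum_v\frac{\nu_v}{\pi_v}\,G_{vv},\qquad G=\big(I+\tau(I-P^2)\big)^{-1}.$$

It is nonincreasing in $\tau$, and hence in $L$. If $\nu=\pi$, or if $G_{vv}/\pi_v$ does not depend on $v$, then

$$N_\tau=\sum_{j=1}^N\frac1{1+\tau(1-\lambda_j^2)}.\tag{3}$$

For an embedding $h=(h_v)_{v\in\mathcal V}$, write $\|h\|_\pi^2=\sum_v\pi_v\|h_v\|^2$ and $\mathcal E(h)=\|h\|_\pi^2-\|Ph\|_\pi^2$. The latter is the Dirichlet energy of the two-step walk, which joins users to users and items to items.

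**Lemma 1 (Smoothness).** *Every model in $\mathcal F$ satisfies $\max_v\|e_v\|\le R$ and $\|e\|_\pi^2+\tau\mathcal E(e)\le R^2$.*

Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Lemma 2 (Complexity of smooth embeddings).** *Let*

$$Q(h)=\sum_{v,w}\alpha_{vw}\|h_v-h_w\|^2+\sum_v\alpha_v\|h_v\|^2,\qquad \alpha_{vw}\ge0,\quad \alpha_v>0.$$

*Let $\Gamma$ be the inverse of the matrix of $Q$ on scalar functions. Let $\mathcal K$ be the set of maps $h:\mathcal V\to\ell_2$ with $\max_v\|h_v\|\le1$ and $Q(h)\le1$. For any pairs $(u_p,i_p)_{p\le n}$,*

$$\mathbb E\sup_{h,h'\in\mathcal K}\sum_p\sigma_p\langle h_{u_p},h'_{i_p}\rangle\le20\Big(\sum_p\Gamma_{u_pu_p}\Big)^{1/2}+20\Big(\sum_p\Gamma_{i_pi_p}\Big)^{1/2}.$$

**Remark 1.** Tracking Dirichlet energy through the layers follows [16]. Lemma 1 combines this with the classical dissipation argument for the heat equation, which needs no spectral gap. Lemma 2 adapts the Gaussian truncation proof of Grothendieck's inequality [17, Section 3.5]. The additional observation is that truncation also controls the energy, so smoothness survives the reduction to width one.

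### 3.2 Generalization Bound for Inductive & Transductive Learning

For a class $\mathcal G$ of score functions and $n$ i.i.d. examples from $\mathcal D$, let

$$\mathfrak R_n(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}\frac1n\sum_{p=1}^n\sigma_p\big(f(z_p)-f(z'_p)\big).$$

The next lemma is standard; see [18, 20].

**Lemma 3.** *Let $\varepsilon_n=2C_\ell\mathfrak R_n(\mathcal G)+B\sqrt{2\log(1/\delta)/n}$. In the respective settings, with probability at least $1-\delta$,*

$$\sup_{\mathcal G}(\mathcal L-\hat{\mathcal L}_m)\le\varepsilon_m,\qquad\sup_{\mathcal G}(\mathcal L_{\rm te}-\hat{\mathcal L}_m)\le2\varepsilon_{\min\{m,m'\}}.$$

*In the inductive setting, also $\mathbb E\sup_{\mathcal G}(\mathcal L-\hat{\mathcal L}_m)\le2C_\ell\mathfrak R_m(\mathcal G)$.*

The three lemmas give our main result.

**Theorem 1 (Generalization Bound).** *Let $N_*=\min\{N_\tau,N\}$. In inductive learning, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

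$$\mathcal L(f)\le\hat{\mathcal L}_m(f)+160\,C_\ell R^2\sqrt{\frac{N_*}{m}}+B\sqrt{\frac{2\log(1/\delta)}m}.$$

*In transductive learning, with $n=\min\{m,m'\}$ and probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\mathcal L_{\rm te}(f)\le\hat{\mathcal L}_m(f)+320\,C_\ell R^2\sqrt{\frac{N_*}{n}}+2B\sqrt{\frac{2\log(1/\delta)}n}.$$

*For the subclass of [1], with fixed inputs and shared $d\times d$ weights, both bounds hold with*

$$N_*=\min\{N_\tau,\ N,\ Cd^2(1+\log L+\eta L)\}.$$

**Remark 2.** The new term is $N_\tau$. The term $N$ recovers the rate of [12]. The third term is a routine parameter count in the style of [22]. It removes the $\log m$ from (1), so the theorem also covers narrow networks with fixed inputs on very large graphs.

**Role of depth.** Suppose $\gamma\ge1$ and set

$$t=\min\{L,1/\eta\},\qquad\text{with }1/0=\infty.$$

Then $\beta\ge1/2$, and $q^{-2j}\ge(1+\eta)^{-2j}\ge e^{-2}$ for $j\le t$. Since $\lfloor t\rfloor\ge t/2$,

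$$\tau\ge t/30\quad\text{on every graph.}\tag{4}$$

If $\beta(1-\lambda)>\eta$, then $\tau$ grows exponentially with $L$. So depth changes the scale $R^2$ of the scores, but it lowers the complexity relative to that scale. The second effect is absent from (1).

**Role of graph normalization.** For $D^{-1/2}AD^{-1/2}$, the value $\gamma$ can reach $\sqrt{D_{\max}/D_{\min}}$, and (1) pays for it in every layer. If $B_2=0$ and $\phi$ is positively homogeneous, it suffices to pay once. The first two bounds of Theorem 1 then hold with the $N_\tau$ of $D^{-1}A$ and with $R^2$ replaced by

$$(D_{\max}/D_{\min})(2C_\phi B_1)^{2L}B_x^2.$$

This is proved in Appendix C. Related savings for graph and node prediction appear in [6, 8].

## 4 Optimality of the Generalization Bound

In this section $\phi$ is ReLU unless stated otherwise, and $\tilde A$ is the normalized adjacency matrix of an unweighted regular bipartite graph. Hence $C_\phi=\gamma=1$, $\pi$ is uniform, and $t=\min\{L,\,1+2B_1/(bB_2)\}$.

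**Theorem 2 (Lower Bound).** *Fix any $L,B_1,B_2,b$. If $B_2>0$, assume that $B_x$ exceeds a threshold depending only on these four numbers. Let $k$ be the power of two in $[8t,16t)$, and let $N$ be any multiple of $2^k$. There are a graph on $N$ nodes, a distribution with uniform $\nu$, and a bounded $1$-Lipschitz loss such that $N_\tau\asymp N/t$ and, for every $m$,*

$$\mathbb E\sup_{f\in\mathcal F}\big(\mathcal L(f)-\hat{\mathcal L}_m(f)\big)\ge cR^2\sqrt{\frac{N_\tau}{\max\{m,N\}}}.$$

*This holds even if the weights are shared across layers. For every $m,m'$, some list $S$ satisfies the same bound in transductive learning, with $\min\{m,m'\}$ in place of $m$.*

For $m\ge N$, the expected gap on these instances is therefore

$$\Theta\left(\mathcal C^{2L}B_x^2\,\sqrt{\frac Nm\Big(\frac1L+\frac{bB_2}{2B_1+bB_2}\Big)}\right).$$

Theorem 2 uses wide networks. Without the element-wise product, Theorem 1 is also attained at width one.

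**Proposition 1.** *Let $B_2=0$ and take the cycle of even length $N\ge14\sqrt L$. Then $N_\tau\le CN/\sqrt L$. For some distribution and some bounded $1$-Lipschitz loss, the networks of width one have expected gap at least $cR^2\min\{1,(N/(m\sqrt L))^{1/2}\}$.*

**Role of element-wise product.** For $L\ge1/\eta$, the graph of Theorem 2 does not depend on $L$. For $m\ge N$, the gap on it remains of order $R^2\sqrt{\eta N/m}$ however deep the network is. In contrast, when $B_2=0$, the sum (3) tends to $2$ on every connected regular bipartite graph as $L\to\infty$.

**Role of non-linear activation.** ReLU and the identity have the same Lipschitz constant, so (1) does not distinguish them. With trainable inputs they can behave very differently.

**Proposition 2.** *Let $B_2=0$, $L\ge10^4$ and $m\ge N$. On the instance of Theorem 2, the expected gap is $\Theta(L^{-1/2}R^2\sqrt{N/m})$ for ReLU. For the identity activation it is at most $32\,(4/5)^LR^2\sqrt{N/m}$.*

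## 5 Conclusion and Future Work

We bounded the generalization gap of GCN-based recommenders with trainable embeddings by a resolvent of the interaction graph, uniformly over the width, and showed that the bound is attained. The lower bounds concern particular graphs, and we do not claim that $N_\tau$ is sharp on every graph. Two questions remain. One is to find the optimal bound at a prescribed width. The other is to retain the gain of $N_\tau$ over $N$ when the graph is built from the same examples that define the training loss; like [1], we treat the graph as fixed.

## A Proof of Lemma 1

**Step 1: One layer.** Write $h=h^l$ and $\bar h=Ph$. Then

$$h_v^{l+1}=\phi\big(W_1^l(h_v+\gamma\bar h_v)+\gamma W_2^l(h_v\odot\bar h_v)\big).$$

The rows of $P$ sum to at most one, so $\|\bar h_v\|_\infty\le b$ when $B_2>0$. Using $\|h_v\odot\bar h_v\|\le b\|\bar h_v\|$, we get

$$\|h_v^{l+1}\|\le\mathcal C\big[(1-\beta)\|h_v\|+\beta\|\bar h_v\|\big].\tag{5}$$

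By induction, $\max_v\|h_v^l\|\le\mathcal C^lB_x$, which is the first claim. The identity

$$h_v\odot\bar h_v-h_w\odot\bar h_w=(h_v-h_w)\odot\bar h_v+h_w\odot(\bar h_v-\bar h_w)$$

similarly gives

$$\|h_v^{l+1}-h_w^{l+1}\|\le\mathcal C\big[(1-\beta+\eta)\|h_v-h_w\|+\beta\|\bar h_v-\bar h_w\|\big].\tag{6}$$

**Step 2: Growth of the energy.** By reversibility,

$$\mathcal E(h)=\frac12\sum_{v,w}\pi_v(P^2)_{vw}\|h_v-h_w\|^2+\sum_v\pi_v\Big(1-\sum_w(P^2)_{vw}\Big)\|h_v\|^2,\tag{7}$$

and all coefficients are nonnegative. Expanding in eigenvectors of $P$ gives $\mathcal E(Ph)\le\lambda^2\mathcal E(h)$, because the eigenvalues $\pm1$ carry no energy. Apply (6) and (5) to the two sums in (7), and use Minkowski's inequality:

$$\mathcal E(h^{l+1})^{1/2}\le\mathcal C\big[(1-\beta+\eta)\mathcal E(h)^{1/2}+\beta\mathcal E(Ph)^{1/2}\big]\le\mathcal Cq\,\mathcal E(h^l)^{1/2}.\tag{8}$$

**Step 3: Dissipation.** Squaring (5) and using convexity,

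$$\|h^{l+1}\|_\pi^2\le\mathcal C^2\big[(1-\beta)\|h^l\|_\pi^2+\beta\|Ph^l\|_\pi^2\big]=\mathcal C^2\big[\|h^l\|_\pi^2-\beta\mathcal E(h^l)\big].$$

Iterating gives

$$\|e\|_\pi^2+\beta\sum_{l=0}^{L-1}\mathcal C^{2(L-l)}\mathcal E(h^l)\le R^2.$$

By (8), the $l$-th summand is at least $q^{-2(L-l)}\mathcal E(e)$. This proves the second claim. ∎

## B Proof of Lemma 2

We use the contraction lemma [18]: if each $\psi_p$ is $\Lambda$-Lipschitz, then $\mathbb E\sup_a\sum_p\sigma_p\psi_p(a_p)\le\Lambda\,\mathbb E\sup_a\sum_p\sigma_pa_p$.

**Step 1: Truncation.** Let $[s]$ be $s$ clipped to $[-3,3]$, and let $r(s)=s-[s]$. Take a standard Gaussian vector $g$ and vectors $x,x'$ in the unit ball. Then

$$r(\langle g,x\rangle)-r(\langle g,x'\rangle)=\langle g,x-x'\rangle\int_0^1\mathbf 1\big\{|\langle g,x'+s(x-x')\rangle|>3\big\}\,ds.$$

Each event in the integral has probability at most $\Pr(|\zeta|>3)$, where $\zeta$ is standard normal. The integral of $\zeta^2$ over any event of at most that probability is at most $\mathbb E[\zeta^2;|\zeta|>3]<1/25$. Hence

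$$\|r(\langle g,x\rangle)-r(\langle g,x'\rangle)\|_{L^2}\le\|x-x'\|/5.\tag{9}$$

**Step 2: Reduction to width one.** For $a:\mathcal V\to\mathbb R$, put $\|a\|_*=\max\{\|a\|_\infty/3,\,Q(a)^{1/2}\}$. Fix the signs, let $Z<\infty$ be the supremum in the lemma, and let

$$Z_1=\sup_{\|a\|_*,\|a'\|_*\le1}\sum_p\sigma_pa(u_p)a'(i_p).$$

Take $h,h'\in\mathcal K$ and a standard Gaussian $g$ on the span of their values. Set $X_v=\langle g,h_v\rangle$ and $X'_v=\langle g,h'_v\rangle$, and identify $L^2(g)$ isometrically with a subspace of $\ell_2$.

A $1$-Lipschitz map that fixes $0$ increases neither the norms nor $Q$. So, by (9), the maps $X$, $[X]$, $5r(X)$ and their primed versions all lie in $\mathcal K$. Moreover,

$$\langle h_u,h'_i\rangle=\mathbb E_g\big([X_u][X'_i]\big)+\mathbb E_g\big([X_u]\,r(X'_i)\big)+\mathbb E_g\big(r(X_u)X'_i\big).$$

After summing against the signs, each of the last two terms contributes at most $Z/5$. We also have $\mathbb E_g\|[X]\|_*^2\le1+Q(h)\le2$, and likewise for $X'$. By Cauchy–Schwarz, the first term contributes at most $2Z_1$. Thus $Z\le2Z_1+2Z/5$, that is, $Z\le\frac{10}3Z_1$.

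**Step 3: The scalar class.** Write $aa'=(a+a')^2/4-(a-a')^2/4$. The map $s\mapsto s^2/4$ is $3$-Lipschitz on $[-6,6]$, so contraction gives

$$\mathbb EZ_1\le6\,\mathbb E\sup_{Q(a)\le1}\sum_p\sigma_pa(u_p)+6\,\mathbb E\sup_{Q(a)\le1}\sum_p\sigma_pa(i_p).$$

The first supremum equals $(\sum_{p,p'}\sigma_p\sigma_{p'}\Gamma_{u_pu_{p'}})^{1/2}$. By Jensen's inequality, its mean is at most $(\sum_p\Gamma_{u_pu_p})^{1/2}$. The second is bounded in the same way, and $6\cdot\frac{10}3=20$. ∎

## C Proofs of Lemma 3 and Theorem 1

### C.1 Proof of Lemma 3

For $n$ i.i.d. examples, let $Y$ be either $\sup_{\mathcal G}(\mathcal L-\hat{\mathcal L}_n)$ or $\sup_{\mathcal G}(\hat{\mathcal L}_n-\mathcal L)$. Symmetrization and contraction give $\mathbb EY\le2C_\ell\mathfrak R_n(\mathcal G)$. Changing one example changes $Y$ by at most $2B/n$. The bounded-differences inequality therefore gives

$$\mathbb Ee^{sY}\le\exp\big(2sC_\ell\mathfrak R_n(\mathcal G)+s^2B^2/(2n)\big),\qquad s>0.\tag{10}$$

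By Chernoff's method, $\Pr(Y>\varepsilon_n)\le\delta$.

Hoeffding's comparison theorem [19, Theorem 4], in its vector form [21], says that a convex function of a sample sum has no larger mean without replacement than with replacement. Since $e^{sY}$ is convex in the vector of sample counts, (10) also holds for sampling from $S$ without replacement. Finally,

$$\mathcal L_{\rm te}-\hat{\mathcal L}_m=\frac{m+m'}{m'}(\mathcal L-\hat{\mathcal L}_m)=\frac{m+m'}m(\mathcal L_{\rm te}-\mathcal L).$$

Use the expression involving the smaller part of the split. Its coefficient is at most $2$. ∎

### C.2 Proof of Theorem 1

**Step 1: Trainable inputs.** By (7), $Q=\|\cdot\|_\pi^2+\tau\mathcal E$ has the form required in Lemma 2. Its matrix is $\operatorname{diag}(\pi)G^{-1}$, so $\Gamma_{vv}=G_{vv}/\pi_v$. By Lemma 1, $e/R\in\mathcal K$. Apply Lemma 2 to the pairs $z_p$ and to the pairs $z'_p$, and apply Jensen's inequality to the four resulting square roots:

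$$\mathfrak R_n(\mathcal F)\le\frac{20R^2}n\cdot4\Big(n\sum_v\nu_v\Gamma_{vv}\Big)^{1/2}=80R^2\sqrt{N_\tau/n}.$$

The choice $Q(h)=N^{-1}\sum_v\|h_v\|^2$ gives the same bound with $N$ in place of $N_\tau$. Lemma 3 now yields the first two claims.

**Step 2: Fixed inputs and shared weights.** Take two admissible weight pairs with $\|W_j-W'_j\|_2\le\epsilon B_j$ for $j=1,2$. Let $\Delta_l$ be the largest distance between their states at a common node in layer $l$. The computations behind (5) and (6) give

$$\Delta_{l+1}\le\mathcal C(1+\eta)\Delta_l+\epsilon\,\mathcal C^{l+1}B_x.$$

Thus $\Delta_L\le\epsilon RLe^{\eta L}$, and the scores differ by at most $2\epsilon R^2Le^{\eta L}$. For $\epsilon\le1$, a volume argument gives an $\epsilon$-net of admissible pairs of size at most $(3/\epsilon)^{2d^2}$. Dudley's entropy integral [17] then bounds the Rademacher complexity by

$$\frac{CR^2}{\sqrt n}\int_0^1\sqrt{2d^2\log(3Le^{\eta L}/\epsilon)}\,d\epsilon\le CR^2d\sqrt{\frac{1+\log L+\eta L}n}.$$

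Lemma 3 gives the last claim. ∎

**Symmetric normalization.** Suppose $B_2=0$ and $\phi$ is positively homogeneous. Then $h_v^l/\sqrt{D_v}$ obeys (2) with filter $D^{-1}A$ and inputs of norm at most $B_x/\sqrt{D_{\min}}$. The original score is $\sqrt{D_uD_i}\le D_{\max}$ times the score of this model. Removing these factors by contraction, separately for $z_p$ and $z'_p$ in Step 1, proves the claim in Section 3.2.

## D Proofs of Section 4

Write $K=(I+P)/2$ and $\psi^+=\max\{\psi,0\}$. We begin with the usual passage from shattering to a lower bound.

**Lemma D.1.** *Suppose $\mathcal D$ chooses one of $n$ groups uniformly, a comparison $(z,z')$ from that group, and an independent uniform label. Suppose that for every $\varsigma\in\{\pm1\}^n$, some $f\in\mathcal G$ has $\varsigma_a(f(z)-f(z'))\ge\Delta$ throughout each group $a$. Let $\ell(s)$ be $-s$ clipped to $[-\Delta,\Delta]$. Then*

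$$\mathbb E\sup_{\mathcal G}(\mathcal L-\hat{\mathcal L}_m)\ge\frac\Delta2\min\{1,\sqrt{n/m}\}.$$

*Proof.* The loss is odd, so $\mathcal L\equiv0$. The supremum is at least $\frac\Delta m\sum_a|Y_a|$, where $Y_a$ is the sum of the labels in group $a$. With $\mu=m/n$, we have $\mathbb EY_a^2=\mu$ and $\mathbb EY_a^4\le\mu+3\mu^2$. By Hölder's inequality,

$$\mathbb E|Y_a|\ge(\mathbb EY_a^2)^{3/2}(\mathbb EY_a^4)^{-1/2}\ge\mu/\sqrt{1+3\mu}.$$

Summing over $a$ proves the lemma. ∎

### D.1 Proof of Theorem 2

We may use different widths and weights in different layers. To share them afterwards, give each layer its own block of coordinates and let $W_j$ map block $l$ to block $l+1$ by $W_j^l$. Its norm is $\max_l\|W_j^l\|_2$, and only block $l$ is nonzero at layer $l$.

Assume $t\ge10^4$ until Step 6. The graph is a disjoint union of cubes $\{\pm1\}^k$. Users are the vertices of even parity and items are those of odd parity. We construct the network on one cube. Different cubes use disjoint coordinates and the direct sum of their weights.

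Write $\chi_T(v)=\prod_{r\in T}v_r$. Then $K\chi_T=\kappa_{|T|}\chi_T$, where $\kappa_j=1-j/k$. For an embedding $h$, let $\Sigma(h)=(\langle h_v,h_w\rangle)_{v,w}$, and put

$$\Sigma_j=\binom kj^{-1}\sum_{|T|=j}\chi_T\chi_T^\top.$$

We say that $h$ *holds mass $E_j$ at level $j$* if $\Sigma(h)\succeq\sum_jE_j\Sigma_j$.

Let $L_0=\lfloor t\rfloor$ and $L_1=L-L_0$. The first $L_1$ layers deliver mass to levels $0$ and $1$. The last $L_0$ layers move mass to high levels and use it to mark an arbitrary collection of item cells.

**Step 1: The element-wise product sustains level one.** For $r\le k$ and each sign, let $y_{r,\pm,s}(v)$ equal $1$ if $v_r=\pm1$, and $1-s$ otherwise. One step of $P$ flips coordinate $r$ with probability $1/k$. Since $2B_1=(1-\eta)\mathcal C$ and $bB_2=\eta\mathcal C$, evaluating at the two values of $v_r$ shows that $\psi=b\,y_{r,\pm,s}$ satisfies

$$B_1(\psi+P\psi)+B_2\,\psi\cdot P\psi=\mathcal C\rho(s)\,b\,y_{r,\pm,F(s)},\tag{11}$$

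where

$$\rho(s)=1-\frac{(1+\eta)s}{2k},\qquad F(s)=\frac{(1-1/k)\,s\,(1+\eta(1-s))}{\rho(s)}.$$

Set $s_{L_1}=1/2$. If $L_1>0$, then $t=1/\eta$ and $1/k\le\eta/8$. On $[0,1/2]$ we then have

$$F(s)\ge(1-\eta/8)(1+\eta/2)s\ge(1+\eta/4)s.$$

Working backwards with the intermediate value theorem, choose $0\le s_l\le s_{l+1}/(1+\eta/4)$ with $F(s_l)=s_{l+1}$. Then $\sum_{l<L_1}s_l\le2/\eta$, so $\prod_{l<L_1}\rho(s_l)\ge1-2/(\eta k)\ge3/4$.

Suppose $B_2>0$. Let $h^l$ consist of $n_l$ copies of each of the $2k$ functions $b\,y_{r,\pm,s_l}$, where

$$n_0=\lfloor B_x^2/(2kb^2)\rfloor,\qquad n_{l+1}=\lfloor\mathcal C^2\rho(s_l)^2n_l\rfloor.$$

On each group of copies, let $U$ be the map $\mathbf 1_{n_{l+1}}\mathbf 1_{n_l}^\top/(n_l\mathcal C\rho(s_l))$, which has norm at most one. By (11), the weights $W_1^l=B_1U$ and $W_2^l=B_2U$ take $h^l$ to $h^{l+1}$. The input and sup-norm constraints hold.

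For $B_x$ large, the rounding is negligible and $2kn_{L_1}b^2\ge\frac12\mathcal C^{2L_1}B_x^2$. Since $y_{r,\pm,1/2}=(3\pm\chi_{\{r\}})/4$,

$$\Sigma(h^{L_1})=2kn_{L_1}b^2\,\frac{9\Sigma_0+\Sigma_1}{16}\succeq\frac{\mathcal C^{2L_1}B_x^2}{32}(\Sigma_0+\Sigma_1).\tag{12}$$

If $B_2=0$, then $L_1=0$, and the input coordinates $B_x(2k)^{-1/2}y_{r,\pm,1/2}$ give the same lower bound on $\Sigma(h^{L_1})$.

**Step 2: What one ReLU layer can do.** From now on take $W_2^l=0$ and $W_1^l=B_1U$ with $\|U\|_2\le1$, where $U$ varies with the layer. By homogeneity, we factor out the scale in (12) and the factor

$$(2B_1)^{L_0}=\mathcal C^{L_0}(1-\eta)^{L_0}\ge\mathcal C^{L_0}/4.$$

We thus start with mass $1$ at levels $0$ and $1$, use layers $h_v\mapsto(U(Kh)_v)^+$, and multiply the output by a factor of at least $cR$.

The sup-norm constraint can be ignored in these layers. Replacing each coordinate by $n$ copies scaled by $n^{-1/2}$ preserves $\Sigma$ and commutes with ReLU, and it enforces the constraint for large $n$.

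Suppose scalar functions $\psi_a$ satisfy

$$\sum_a\psi_a\psi_a^\top\preceq K\Sigma(h)K.\tag{13}$$

Then $(Kh)_v\mapsto(\psi_a(v))_a$ extends to a linear contraction $U$, so one layer produces the coordinates $\psi_a^+$.

Let $w_j(\psi)$ be the sum of the squared Fourier coefficients of $\psi$ at level $j$. Averaging $\psi\psi^\top$ over the sign changes and coordinate permutations of the cube gives $\sum_jw_j(\psi)\Sigma_j$. Applying (13) to all these images, suitably scaled, proves the following rule.

> If $h$ holds masses $E_j$ and $\sum_aw_j(\psi_a)\le\kappa_j^2E_j$ for every $j$, then one layer produces an embedding holding masses $\sum_aw_j(\psi_a^+)$.

We use two kinds of functions. The nonnegative functions $1$ and $1+\chi_T$ carry mass unchanged. For distinct $T,T'$ of size $j$ and $\theta\in[0,1]$, put

$$\psi_\theta=(1-\theta)(1+\chi_T\chi_{T'})+(1+\theta)(\chi_T+\chi_{T'}).$$

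Its values are $4$, $0$ and $-4\theta$, and $\psi_\theta^+=\psi_0$. For disjoint $T,T'$, it changes the masses at levels $(0,j,2j)$ as follows:

$$\big((1-\theta)^2,\ 2(1+\theta)^2,\ (1-\theta)^2\big)\longmapsto(1,2,1).\tag{14}$$

Each of these nonconstant functions uses no more mass at level $0$ than at the positive levels. It returns at least what it used at level $0$, and it does not increase the total mass at positive levels. Carrying the unused level-$0$ mass by a constant, we therefore keep mass $1$ at level $0$, and the constraint at that level always holds.

**Step 3: Doubling the level.** Let $j\le k/4$ be a power of two, let $\epsilon=(j/k)^{1/3}$, and normalize the mass at level $j$ to $1$. A run of $n$ layers on levels $j$ and $2j$ may be planned as though $\kappa_j=\kappa_{2j}=1$. To realize the plan, scale the nonconstant functions of its $r$-th layer by $\kappa_{2j}^r$. This multiplies the final masses by $\kappa_{2j}^{2n}$. In each layer, all unused mass is carried.

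Suppose $\epsilon\le1/30$. First apply $\sqrt\epsilon\,\psi_1$, which leaves masses $(1-6\epsilon,\epsilon)$ at levels $(j,2j)$. Then apply $\sqrt\epsilon\,\psi_\epsilon$ once per layer, as long as level $j$ has mass at least $8\epsilon$.

By (14), each such layer is feasible. It removes $\epsilon^2(4+2\epsilon)$ from level $j$ and adds $\epsilon^2(2-\epsilon)$ to level $2j$. The run has at most $1+1/(4\epsilon^2)\le\epsilon^{-2}$ layers, and the repeated layers remove at least $1-14\epsilon$ in total. So the mass delivered to level $2j$ is at least

$$(1-14\epsilon)\cdot\frac{2-\epsilon}{4+2\epsilon}\cdot(1-2\epsilon^3)^{2/\epsilon^2}\ge\frac{1-19\epsilon}2.$$

At most $15$ powers of two $j$ have $\epsilon>1/30$. For each of these, a single layer with $\psi_1/\sqrt8$ delivers mass at least $1/32$.

Run these stages for $j=1,2,4,\dots,k/4$. The values of $\epsilon$ form a geometric sequence, so the product of $1-19\epsilon$ over the stages with $\epsilon\le1/30$ is at least an absolute constant. We obtain mass $c/k$ at level $k/2$, using at most $\sum_j(k/j)^{2/3}\le3k^{2/3}$ layers.

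Since $t\ge10^4$ and $k<16t$, we have $3k^{2/3}+3\le L_0$. Reserve three layers for Step 4. Spend any surplus layers before the doubling, carrying level $1$. This retains a fraction at least $\kappa_1^{2L_0}\ge3/4$ of its mass.

**Step 4: Marking items.** For each even $r\in[2,k-2]$, choose $T,T'$ of size $k/2$ with $|T\triangle T'|=r$. The corresponding $\psi_1$ uses mass $8$ at level $k/2$ and produces mass at least $1$ at level $r$. With $X\sim\mathrm{Bin}(k,1/2)$,

$$\sum_{r<k}\binom kr2^{-k}\kappa_r^{-2}=k^2\,\mathbb E[X^{-2};X\ge1]\le6k^2\,\mathbb E\frac1{(X+1)(X+2)}\le24.$$

So one layer can place mass $(c/k)\binom kr2^{-k}\kappa_r^{-2}$ at all these levels simultaneously. The resulting embedding satisfies

$$K\Sigma(h)K\succeq\mathbf 1\mathbf 1^\top+(c/k)\,\Pi,$$

where $\Pi$ is the orthogonal projection onto the even functions that are orthogonal to $1$ and $\chi_{\{1,\dots,k\}}$.

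As $k$ is even, the items can be partitioned into cells $\{v,-v,w,-w\}$. For a cell $a$, let $\xi_a$ equal $1$ on $\pm v$, $-1$ on $\pm w$, and $0$ elsewhere. These vectors are orthogonal, have squared norm $4$, and lie in the range of $\Pi$.

We now pass random signs through ReLU, a device also used in [23]. Let $J$ be any set of cells, and let $\mathbf 1_J$ be the indicator of their union. Put $\xi=\sum_{a\in J}\sigma_a\xi_a$. Then $\mathbb E\xi\xi^\top\preceq4\Pi$ and $\mathbb E\xi^+=\mathbf 1_J/2$. The latter implies $\mathbb E\xi^+(\xi^+)^\top\succeq\mathbf 1_J\mathbf 1_J^\top/4$.

Apply (13) with a constant coordinate and one suitably scaled coordinate for each sign pattern. The second layer then gives

$$\Sigma(h)\succeq\mathbf 1\mathbf 1^\top+(c/k)\,\mathbf 1_J\mathbf 1_J^\top.$$

By (13) and the inequality $(x+x')(x+x')^\top\preceq2xx^\top+2x'x'^\top$, the third layer can output the nonnegative scalar $c(\mathbf 1+k^{-1/2}K\mathbf 1_J)$. On items, $K\mathbf 1_J=\mathbf 1_J/2$. Restoring the scale, every user $u$ of the cube satisfies

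$$f(u,i)-f(u,i')\ge cR^2/\sqrt k\qquad\text{whenever }\mathbf 1_J(i)=1,\ \mathbf 1_J(i')=0.\tag{15}$$

**Step 5: The gap.** Pair up the cells within each cube, which gives $N/16$ groups. Within a group, compare $(u,i)$ with $(u,i')$, where $u$ is a uniform user of that cube and $i,i'$ are uniform in the two cells. Then $\nu$ is uniform. Let $J$ contain one chosen cell from each pair. By (15) and Lemma D.1, the expected gap is at least

$$cR^2\sqrt{\frac{N/t}{\max\{m,N\}}}.$$

It remains to check that $N_\tau\asymp N/t$. The eigenvalues of $P$ are distributed as $1-2X/k$. By Chebyshev's inequality, a fraction at most $4/k$ of them have modulus above $1/2$. So (3) and (4) give

$$N_\tau\le N\Big(\frac4k+\frac4{3\tau}\Big)\le CN/t.$$

Conversely, $\lambda=1-2/k$ gives $q\ge1+\eta-1/(4t)$. This implies $\tau\le2t$, both when $t=L$ and when $t=1/\eta$. Hence $N_\tau\ge N/(1+\tau)\ge N/(3t)$.

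**Step 6: Small $t$.** If $t<10^4$, use a perfect matching. Then $P^2=I$ and $N_\tau=N\asymp N/t$.

There is an input which, placed on both ends of an edge, gives that edge a score of at least $R^2/2$. For $B_2=0$, take $x_v=B_x$ and $W_1=B_1$. For $B_2>0$, use the constant states of Step 1, with $s_l=0$, in all $L$ layers. With the same weights, zero input gives score $0$.

Pair up the edges and compare the two edges of each pair. Then $\nu$ is uniform, and Lemma D.1 applies with $n=N/4$ and $\Delta=R^2/2$.

**Step 7: Transductive learning.** Draw $S$ i.i.d. from the distribution just constructed. The two parts of a random split are then independent i.i.d. samples. By Jensen's inequality, averaging over the larger part inside the supremum can only decrease the expected gap. By label symmetry, what remains is the inductive gap at sample size $\min\{m,m'\}$. So some fixed $S$ attains the bound. The graphs used are vertex-transitive, so $N_\tau$ does not depend on $S$. ∎

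### D.2 Proof of Proposition 1

Here $\tau\ge L/2$, so (3) gives

$$N_\tau=\sum_{j=1}^N\frac1{1+\tau\sin^2(2\pi j/N)}\le C\Big(1+\frac N{\sqrt\tau}\Big)\le\frac{CN}{\sqrt L}.$$

Let $r=\lceil\sqrt{2L}\rceil$ and $n=\lfloor N/(4r+4)\rfloor\ge N/(28\sqrt L)$. Choose $2n$ edges with disjoint $r$-neighborhoods and pair them up. Given one selected edge from each pair, set $x_v=B_x$ on the selected neighborhoods and $x_v=0$ elsewhere, and take $W_1=B_1$.

Then $e_v/R$ is the probability that $L$ steps of $K$ from $v$ end in a selected neighborhood. The displacement has variance $L/2$, so its modulus exceeds $r$ with probability at most $1/4$. Selected edges therefore score at least $9R^2/16$, and their partners score at most $R^2/16$. Lemma D.1 applies with $\Delta=R^2/2$. ∎

### D.3 Proof of Proposition 2

The ReLU statement follows from Theorem 2, Lemma 3 and Step 1 of Appendix C.2.

For the identity activation, $e=RK^L\tilde x$ for some vectors with $\|\tilde x_v\|\le1$. Grothendieck's inequality [17] states that a sum $\sum_{v,w}\alpha_{vw}\langle\tilde x_v,\tilde x_w\rangle$ is at most twice the maximum of $\sum_{v,w}\alpha_{vw}s_vs'_w$ over sign vectors $s,s'$. Using it as in [12],

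$$\sup_f\sum_p\sigma_pf(u_p,i_p)\le2R^2\max_{s,s'\in\{\pm1\}^N}\sum_p\sigma_p(K^Ls)_{u_p}(K^Ls')_{i_p}.$$

We have $\|K^Ls\|_\infty\le1$, so the argument in Step 3 of Appendix B applies with $2$ in place of $6$. By Cauchy–Schwarz,

$$\mathbb E\max_s\sum_p\sigma_p(K^Ls)_{u_p}\le\Big(N\sum_p\|(K^L)_{u_p,\cdot}\|^2\Big)^{1/2}.$$

Since $\nu$ is uniform, summing over the four nodes of an example gives $\mathfrak R_m\le16R^2\|K^L\|_F/\sqrt m$. Finally, $8L\le k<16L$ gives

$$\frac{\|K^L\|_F^2}N=2^{-k}\sum_j\binom kj\Big(1-\frac jk\Big)^{2L}\le\Big(\frac{1+e^{-2L/k}}2\Big)^k\le\Big(\frac{1+e^{-1/8}}2\Big)^{8L}\le\Big(\frac45\Big)^{2L}.$$

The expectation bound of Lemma 3 gives the claim. ∎
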